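# The Computational Complexity of Decentralized Detection with Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two observers take conditionally independent observations of a binary hypothesis, drawn from finite alphabets. Each stops once and announces one bit, each sees the other's announcement, and the later announcement is the final decision. Nayyar and Teneketzis showed that four thresholds per time step describe optimal policies for this problem. We study how hard it is to find globally optimal policies. The problem is strongly NP-hard even when each observer's samples are conditionally i.i.d., with a finite or an infinite horizon. With a finite horizon, and with exponentially small probabilities and costs allowed, it is NP-hard to approximate within a factor $2^{n^{1-\theta}}$ for every $\theta>0$, where $n$ is the input size. On the other hand, with costs scaled to be at most one, policies of cost at most $(1+\epsilon)\,\mathrm{OPT}+\delta$ can be computed in time $\exp(\mathrm{poly}(1/\epsilon,\log 1/\delta))\,n^{O(1)}$. Here $n$ counts the horizon in unary or, for an infinite horizon, the reciprocal of the smaller operating cost. Without signaling, the finite-horizon decentralized Wald problem has a fully polynomial approximation scheme.

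## I. Introduction

In decentralized detection, sensors with different information must reach a decision about a common hypothesis while communicating little. In static problems, each sensor takes a fixed number of observations. Optimal design is NP-hard for two sensors whose observations are dependent given the hypothesis [3]. Under conditional independence, likelihood ratio tests are optimal [2], and the two-sensor problem with binary messages becomes a search over two thresholds. Conditional independence is therefore the usual starting point for a tractable theory.

In sequential problems, the sensors also decide when to stop. Two thresholds per time step are optimal for one sensor [4], and for two sensors that do not hear each other, which is the decentralized Wald problem [5]. When decisions are observed, stopping times and silence carry information. Nayyar and Teneketzis [1] showed that two thresholds can then fail and that four suffice. Related structural results cover one-way communication [6] and general networks [7].

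The purpose of these characterizations is computational, but they leave a number of coupled thresholds that grows with the horizon. The method proposed in [7] is to iterate best responses, which seeks only person-by-person optimality. Cui and Mahajan [8] give numerical threshold searches for the problem without signaling. General hardness results rely on controlled state dynamics [9] or on many agents [10]. The quasi-polynomial algorithms of [11] need observability and information-sharing assumptions that are not made here. To our knowledge, neither a hardness result nor an efficient algorithm with a global guarantee was known for the problem of [1].

We prove both, for finite observation alphabets and with the input size $n$ defined in Section II.

1. The problem is strongly NP-hard, even for stationary observations and even without a deadline (Theorem 1).
2. With a deadline, and with exponentially small data allowed, even a factor $2^{n^{1-\theta}}$ is NP-hard to achieve (Theorem 2).
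3. Cost $(1+\epsilon)\,\mathrm{OPT}+\delta$ is achievable in time $n^{O(1)}$ for fixed $\epsilon,\delta$, with an exponent that does not depend on them (Theorem 3). By the first two results, the time cannot be polynomial in $1/\epsilon$ and $1/\delta$, or polynomial in $\log(1/\delta)$ for fixed $\epsilon$, unless P = NP.
4. The finite-horizon decentralized Wald problem has a fully polynomial approximation scheme (Theorem 4).

The main step behind Theorem 3 is structural. Near-optimal policies need to send the first message only at a predetermined set of times whose size does not depend on the horizon or on the observation laws.

Three ideas are borrowed. Searching a geometric net for a low-rank objective follows [12], [13]. Rounding likelihoods in a dynamic program is a standard device, used in a related setting in [14]. The filler bins in Lemma 2 follow the hardness proof for graph burning [15].

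Section II states the problem, and Section III rewrites its cost as a bilinear form. Section IV contains the hardness results and Section V the algorithms. Section VI concludes. The lemmas are proved in the appendices.

*Notation:* Subscripts denote time or hypothesis, and superscripts usually denote observers. $\mathbb P_h$ and $\mathbb E_h$ are conditional on $H=h$. For $w\in\mathbb R_+^2$, we write $|w|=w_0+w_1$. Products and inequalities of vectors are coordinatewise. Auxiliary symbols are local to the subsection or appendix that uses them.

## II. Problem formulation

The hypothesis $H\in\{0,1\}$ has prior $(p_0,p_1)$. At time $t$, observer $i\in\{1,2\}$, written O$i$, sees $Y^i_t$. It takes values in a finite set $\mathcal Y^i$ and has law $P^i_t(\cdot|H)$. All observations are independent given $H$. The observer then chooses

$$U^i_t=\gamma^i_t(Y^i_{1:t},U^1_{1:t-1},U^2_{1:t-1})\in\{0,1,b\},$$

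where $b$ is a blank. It stops at the first time $\tau^i\le T$ at which it sends a bit. The final decision $\hat H$ is the bit of the observer that stops later, or the bit of O2 in a tie. Policies $\Gamma^i=(\gamma^i_t)_t$ have cost

$$\mathcal J(\Gamma^1,\Gamma^2)=\mathbb E\big[K(\tau^{min}-1)+k(\tau^{max}-\tau^{min})+J(\hat H,H)\big].\tag{1}$$

Here $K>k>0$, $J\ge0$ and $J(0,0)=J(1,1)=0$. This is the model of [1]. We scale the costs so that $K\le1$ and $J\le 1$, and write $\mathcal J^*$ for the infimum of (1). Randomization does not lower it.

An instance is *stationary* if the laws $P^i_t$ do not depend on $t$. The two observers may have different laws. For stationary instances we also allow $T=\infty$, with almost sure stopping.

All data are rational. The *size* $n$ is their bit length plus $T$. If $T=\infty$, we count $\lceil1/k\rceil$ in place of $T$.

Algorithms return policies as *tables*, that is, explicit finite-state machines with time-dependent transitions. A forward recursion evaluates tables exactly in polynomial time. Hardness of approximating $\mathcal J^*$ therefore implies hardness of finding good tables.

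*Problem:* Given an instance, compute policies whose cost is close to $\mathcal J^*$.

## III. The Cost as a Bilinear Form

**Definition 1.** Let $(\sigma^i,u^i)$ be the time at which O$i$ would stop, and the bit it would send, if it heard only blanks. A possible value $(t,u)$ of this pair is a *label*. Put

$$q^i_h(t,u)=\mathbb P_h(\sigma^i=t,\ u^i=u),$$

$$r^2_h(t,u)=p_h\mathbb E_h\big[\mathbb 1_{\{\sigma^2\ge t\}}C^2_{t,u}\big],\qquad r^1_h(t,u)=p_h\mathbb E_h\big[\mathbb 1_{\{\sigma^1> t\}}C^1_{t,u}\big].$$

Here $C^j_{t,u}$ is the total cost when the other observer sends $u$ at time $t$ and O$j$ follows its policy.

The nonnegative vectors $q^i$ and $r^i$ depend only on $\Gamma^i$. Splitting (1) according to the first message and using conditional independence gives

$$\mathcal J=\langle q^1,r^2\rangle+\langle q^2,r^1\rangle.\tag{2}$$

If $\sigma^1$ and $\sigma^2$ are confined to a set $\mathcal T$, only labels with $t\in\mathcal T$ are needed in (2). Each observer's own problem can be solved to high relative accuracy.

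**Lemma 1.** Let $T$ be finite, let $\emptyset\ne\mathcal T\subseteq\{1,\dots,T\}$, and let $x,y$ be nonnegative rational vectors. Among policies of O$i$ with $\sigma^i\in\mathcal T$, one can find a table that minimizes $\langle x,q^i\rangle+\langle y,r^i\rangle$ within a factor $1+\epsilon$. The time is polynomial in $n$, $1/\epsilon$ and the bit length of $x,y$.

*Proof.* See Appendix I.

## IV. Two Hardness Results

Both constructions are stationary and use $p_0=p_1=1/2$ and $J(d,h)=\mathbb 1_{\{d\ne h\}}$.

### A. Strong NP-hardness

**Theorem 1.** There is a constant $C$ such that computing $\mathcal J^*$ within an additive error $n^{-C}$ is NP-hard. This holds for stationary instances with all data written in unary, both for finite $T$ and for $T=\infty$.

We reduce from 3-Partition, which is NP-complete with unary input [16]. Its input consists of integers $a_1,\dots,a_{3\nu}\in(\Lambda/4,\Lambda/2)$ with sum $\nu\Lambda$. The question is whether they split into $\nu$ triples of sum $\Lambda$. After scaling, we may assume $a_i\ge3\nu$.

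Put $A=\max_i a_i$, $m=\binom{A+1}2$ and $f(\ell)=(\ell^3-\ell)/6$. For $1\le t\le m$, let $\ell_t$ be the largest $\ell$ with $\binom\ell2\le m-t$. For $t>m$, let $\ell_t=0$.

Let $\mathcal L$ be the multiset that contains $\ell_t$ once for each label $(t,u)\neq(1,0)$ with $t\le m$. Each $\ell\in\{1,\dots,A\}$ occurs in $\mathcal L$ at least $2\ell-1$ times. Hence the $a_i$ form a sub-multiset of $\mathcal L$. Define

$$\Theta=\sum_{(t,u)\ne(1,0)}\big[(t-1)\ell_t+f(\ell_t)\big].$$

A *run* is a set of consecutive integers. Let $X$ be a union of runs, called *bins*, with one integer omitted between neighboring bins and with $\min X=\Theta+1$. There are $\nu$ bins of size $\Lambda$. There is also one *filler* bin of size $\ell$ for each member $\ell$ of $\mathcal L$ that remains after the $a_i$ are removed.

Let $X_0=X\cup\{0\}$, with masses $\mu_0=\Theta+1$ and $\mu_x=1$ for $x\in X$. For $S\subseteq X_0$, let $z_S$ be its weighted mean and let $D(S)=2\sum_{x\in S}\mu_x(x-z_S)^2$. A partition of $X_0$ into possibly empty cells $S_{t,u}$, indexed by labels, has value

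$$\Phi=\sum_{t,u}\big[(t-1)\mu(S_{t,u})+D(S_{t,u})\big].$$

**Lemma 2.** If the 3-Partition instance is positive, some partition has $\Phi=\Theta$, with $S_{1,0}=\{0\}$ and with every other nonempty cell a run indexed by a time $t\le m$. If it is negative, every partition has $\Phi\ge\Theta+1/2$.

*Proof.* See Appendix II.

We now build the detection problem. Let $N=\max X+m+1$, and let $c>0$ be a small absolute rational constant. Set

$$s=\frac1{8N},\quad \beta=\frac c{N^4},\quad K=\frac{3\beta s}8,\quad \rho=\frac{cK^2}N,\quad k=\frac\rho4,\quad \alpha=\frac\rho{8N}.$$

O1 observes $x\in X_0$ with probabilities

$$P^1(x|0)=\alpha\mu_x(1+2sx),\qquad P^1(x|1)=\alpha\mu_x(1-2sx),$$

and otherwise observes a null symbol $\circ$.

O2 observes $\circ$ with probability $1-\rho$ under both hypotheses. It observes $y\in Y=\{\frac14,\frac34,\dots,N-\frac14\}$ with probability $\rho Q(y|h)$, where

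$$Q(y|0)=3\beta(\tfrac12-sy),\qquad Q(y|1)=\beta(\tfrac12+sy).$$

With the remaining probability, O2 observes a symbol that reveals $H$.

**Lemma 3.** If $c$ is small enough, there are a polynomially bounded integer $T_1$ and a number $C_0$, computable within $\alpha K/100$ in polynomial time, with the following property. For every $T\in[T_1,\infty]$:

- a positive instance gives $\mathcal J^*\le C_0+\alpha K(\Theta+0.1)$;
- a negative instance gives $\mathcal J^*\ge C_0+\alpha K(\Theta+0.4)$.

*Proof.* See Appendix III.

*Proof of Theorem 1.* All numerators and denominators in the construction are polynomial in $N$, and so is $1/(\alpha K)$. The number $N$ is polynomial in the unary size of the 3-Partition instance, and $n\geq N$. Apply Lemma 3 with $T=T_1$ or $T=\infty$. ∎

*Discussion:* O1 uses its stopping time to quantize its first observation. Later labels cost more, so each label has its own best cell size. Fitting cells of these sizes into the support of the observation is a packing problem. Each cell is an interval of beliefs, as the four-threshold characterization permits. The difficulty lies in choosing which interval to announce at which time.

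### B. Relative error under a deadline

**Theorem 2.** For every $\theta\in(0,1)$, approximating $\mathcal J^*$ within a factor $2^{n^{1-\theta}}$ is NP-hard. This holds for stationary instances with finite $T$, data written in binary, and $|\mathcal Y^1|=4$.

We use the following theorem of Yu, Hoogeveen and Lenstra [17], on restricted numerical three-dimensional matching. Given integers $v_1,\dots,v_m\in[2,2m]$ with sum $m(m+1)$, it is NP-complete to decide whether there are permutations $\pi,\pi'$ of $\{1,\dots,m\}$ with $v_i=\pi(i)+\pi'(i)$ for all $i$.

Let $L=2m+3$ and

$$(c_1,\dots,c_L)=(2m+4,\ 0,\ v_1+1,\ 0,\ v_2+1,\ \dots,\ 0,\ v_m+1,\ 0,\ 2m+3).$$

**Definition 2.** A *schedule* is a sequence of integers $j_0,\dots,j_L\le m+2$ such that $j_{l-1}+j_l\ge c_l$ for $1\le l\le L$. The value $m+2$ may occur at most three times, and every other value at most twice.

**Lemma 4.** A schedule exists if and only if the matching instance is positive. In that case, there is one with all $j_l\ge1$ and $j_0=j_L=m+2$.

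*Proof.* See Appendix IV.

Define the integers

$$\kappa=4(m+3),\quad R=\kappa(m+3),\quad z_l=4Rl,\quad Z=4R(L+1),\quad T_0=2Z,$$

$$T=T_0+m+3,\quad d_l=\kappa(T_0+\tfrac{c_l}2-\tfrac14),\quad A=4\kappa T+Z,\quad E=AT.$$

Let $\eta=2^{-\Delta}$ for an integer $\Delta\ge\log_2(L+1)$. Each symbol in the table has probability $\eta^e$, where $e$ is the listed *exponent*.

| Symbol | Exponent under $H=0$ | Exponent under $H=1$ |
|---|---|---|
| O1: $y\in\{0,1\}$ | $\kappa+y$ | $\kappa-y$ |
| O2: $0$ | $A+2\kappa$ | $A-2\kappa$ |
| O2: $l\in\{1,\dots,L\}$ | $A-2\kappa(T-1)-d_l-z_l$ | $A+2\kappa(T-1)-d_l+z_l$ |

All exponents are positive, because $0\le d_l\le\kappa T$. Each observer has two further symbols, one for each hypothesis, which take the remaining probability and reveal $H$. Finally, let $K=\eta^E/T$ and $k=K/2$.

**Lemma 5.** If a schedule exists, then $\mathcal J^*\le2(2L+2)^T\eta^E$. Otherwise, $\mathcal J^*\ge\eta^{E-1}/2$.

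*Proof.* See Appendix V.

*Proof of Theorem 2.* The two bounds differ by the factor $2^{\Delta-2}(2L+2)^{-T}$. The horizon is polynomial in $m$, and $n\le\Delta\,\mathrm{poly}(m)$. If $\Delta$ is a sufficiently large polynomial in $m$, depending on $\theta$, the factor exceeds $2^{n^{1-\theta}}$. Lemmas 4 and 5 complete the reduction. ∎

*Discussion:* Here the operating costs are negligible, and the scarce resource is the supply of labels near the deadline. Later labels are more valuable, and there are only two per time step. The two permutations in the matching problem reflect these two copies of each time.

## V. An Approximation Scheme

Let $\epsilon,\delta\in(0,1/2]$ be reciprocals of integers, and put

$$M=\frac1\epsilon\log\frac1{\epsilon\delta},\qquad B=\frac2\epsilon+3.$$

For $x\ge0$, let $[x]$ be the least number $\delta(1+\epsilon)^j$, with $j\ge0$ an integer, that is at least $x$. Then

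$$x\le[x]\le(1+\epsilon)x+\delta,\tag{3}$$

and $[x]$ takes $O(M)$ values on $[0,B]$.

**Lemma 6.** There is a set $\mathcal T$ of $O(M^9)$ times, computable from $T,K,\epsilon,\delta$ alone in time polynomial in $n$ and $M$, and a pair of policies such that:

1. $\sigma^1,\sigma^2\in\mathcal T$;
2. both observers stop by time $\min\{T,\,3+2/(\epsilon k)\}$;
3. all entries of $r^1,r^2$ with $t\in\mathcal T$ are at most $B$;
4. the cost is at most $(1+\epsilon)^3\mathcal J^*+O(\delta/\epsilon)$.

The implied constants are absolute.

*Proof.* See Appendix VI.

**Theorem 3.** For every instance of Section II, one can compute tables with

$$\mathcal J(\Gamma^1,\Gamma^2)\le(1+\epsilon)\mathcal J^*+\delta$$

in deterministic time $\exp(O(M^{10}))\,n^{O(1)}$.

*Proof.* Use the finite horizon and the set $\mathcal T$ of Lemma 6. By (2), $\mathcal J=\langle\varphi(\Gamma^1),\psi(\Gamma^2)\rangle$, where $\varphi=(q^1,r^1)$ and $\psi=(r^2,q^2)$ have dimension $d=8|\mathcal T|$.

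For every vector $g\in\{[x]:0\le x\le B\}^d$, apply Lemma 1 twice. First find $\Gamma^2$ that approximately minimizes $\langle g,\psi(\Gamma^2)\rangle$. Then compute $\psi(\Gamma^2)$ and find an approximate best response $\Gamma^1$. Return the best pair found.

Let $\varphi^\circ,\psi^\circ$ belong to the policies of Lemma 6, and consider $g=[\varphi^\circ]$. All vectors are nonnegative, so the pair found for this $g$ satisfies

$$\begin{aligned}\mathcal J&\le(1+\epsilon)\langle\varphi^\circ,\psi(\Gamma^2)\rangle\le(1+\epsilon)\langle g,\psi(\Gamma^2)\rangle\le(1+\epsilon)^2\langle g,\psi^\circ\rangle\\&\le(1+\epsilon)^3\langle\varphi^\circ,\psi^\circ\rangle+O(\delta dB)\le(1+\epsilon)^6\mathcal J^*+O(\delta M^9/\epsilon).\end{aligned}$$

Run the procedure with $\epsilon/12$ in place of $\epsilon$, and with a small constant multiple of $(\epsilon\delta)^{20}$ in place of $\delta$. This gives the stated guarantee and changes $M$ by at most a constant factor. The number of vectors $g$ is $\exp(O(M^9\log M))$. ∎

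Since $\mathcal J^*\le1$, taking $\epsilon=\delta$ gives additive error $2\epsilon$. If $\mathcal J^*\ge n^{-O(1)}$ and $\epsilon$ is fixed, taking $\delta$ inverse-polynomial gives relative error $2\epsilon$ in quasi-polynomial time.

In the decentralized Wald problem [5], the observers do not see each other's decisions. The cost is $\mathbb E[c_1\tau^1+c_2\tau^2+J(u^1,u^2,H)]$, with $c_1,c_2,J\ge0$.

**Theorem 4.** For the two-observer decentralized Wald problem with finite alphabets and a finite horizon written in unary, policies within a factor $1+\epsilon$ of optimal can be computed in time polynomial in $n$ and $1/\epsilon$.

*Proof.* The cost is the inner product of two vectors of dimension six:

$$\varphi=\big((\mathbb P_h(u^1=u))_{h,u},\ \mathbb E\tau^1,\ 1\big),\qquad\psi=\big((p_h\mathbb E_hJ(u,u^2,h))_{h,u},\ c_1,\ c_2\mathbb E\tau^2\big).$$

Each coordinate of $\varphi$ is zero or lies in $[2^{-\mathrm{poly}(n)},T]$. Repeat the search of Theorem 3 on the grid formed by zero and the powers of $1+\epsilon$ covering this range. The grid has polynomial size and contains a vector $g$ with $\varphi^*\le g\le(1+\epsilon)\varphi^*$, where $\varphi^*$ belongs to an optimal pair. The proof of Lemma 1 applies to each single-observer problem. The result is within a factor $(1+\epsilon)^3$ of optimal, and we rescale $\epsilon$. ∎

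*Discussion:* Without signaling, the observers interact through a bilinear form of fixed rank. With signaling, the dimension of (2) grows with the horizon, and Theorems 1 and 2 show that this growth cannot be avoided by an efficient algorithm of high precision unless P = NP. Lemma 6 bounds the dimension in terms of the accuracy alone. Theorem 3 can be read as two rounds of the best-response iteration of [7], started from every point of a finite net.

## VI. Conclusions

Conditional independence and a threshold characterization do not make sequential detection with signaling easy to optimize, even with two observers and stationary observations. Nevertheless, any fixed additive accuracy can be reached in polynomial time, with a global guarantee.

Three limits of these results should be noted. The exponent 10 in Theorem 3 has not been optimized. The algorithm is for two observers. Theorem 2 uses a finite deadline, so it leaves open whether a constant relative error is achievable in polynomial time for all stationary instances with $T=\infty$.

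## Appendix I: Proof of Lemma 1

Give the observer a *phase*, which is either "silent" or "responding to label $(t,u)$". A blank at a time $t\in\mathcal T$ leads to three subproblems: the silent one and the responses to the two labels at $t$. In the silent phase, stopping is allowed only in $\mathcal T$ and is forced at $\max\mathcal T$.

By Definition 1, the objective is a sum over the histories and phases at which the observer stops. Each term has the form $\sum_h\mathbb P_h(y_{1:t})\,e_h$. The charge $e_h\ge0$ depends only on the time, the phase and the bit sent. The tie term in $r^2$ is included in the charge for stopping in the silent phase.

Round each nonzero $P^i_t(y|h)$ up to an integer power of $\lambda=1+\epsilon/(2T)$, without renormalizing. This multiplies the objective of every policy by a factor in $[1,\lambda^T]\subseteq[1,1+\epsilon]$, where we may assume $\epsilon\le1$.

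The rounded probability of a history is zero or $\lambda^j$ with $|j|\le\mathrm{poly}(n/\epsilon)$. Backward induction on the time, the phase and the two rounded probabilities therefore solves the rounded problem exactly with polynomially many states. All values have polynomial bit length, and the minimizing actions form the required table. ∎

## Appendix II: Proof of Lemma 2

If $0$ lies in a cell with $t\ge2$, then $\Phi\ge\mu_0=\Theta+1$. If it shares a cell with some $x\in X$, then $\Phi\ge x^2\ge\Theta+1$. By the symmetry of the two bits, we may therefore assume $S_{1,0}=\{0\}$.

For a set $S\subseteq X$ of $\ell$ integers,

$$D(S)=\frac2\ell\sum_{x<x'\text{ in }S}(x-x')^2.$$

This equals $f(\ell)$ if $S$ is a run. Otherwise, at least $\ell-1$ squared distances exceed their counterparts in a run by at least 3, so $D(S)\ge f(\ell)+3$.

The function $\ell\mapsto f(\ell)+(t-m-\frac12)\ell$ has increments $\binom\ell2+t-m-\frac12$. These increase with $\ell$ and have absolute value at least $1/2$. Hence $\ell_t$ is the unique minimizer over $\ell\ge0$, and any other value loses at least $1/2$.

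The cell sizes sum to $|X|=\sum_{(t,u)\ne(1,0)}\ell_t$. Summing over labels shows that $\Phi=\Theta$ if every $S_{t,u}$ with $(t,u)\ne(1,0)$ is a run of length $\ell_t$, and that $\Phi\ge\Theta+1/2$ otherwise. So $\Phi=\Theta$ is possible exactly when pieces with lengths $\mathcal L$ can fill the bins.

A 3-partition gives such a filling. Conversely, take a filling and treat the filler bins one at a time. Suppose the current bin has size $\ell$ and is not filled by a single piece. The multiset $\mathcal L$ has at least as many copies of $\ell$ as there are filler bins of that size. So some piece of length $\ell$ lies outside the current bin and the bins already treated. Exchange it with the contents of the current bin.

At the end, the $a_i$ fill the $\nu$ bins of size $\Lambda$. Each of these bins contains three pieces, because $\Lambda/4<a_i<\Lambda/2$. ∎

## Appendix III: Proof of Lemma 3

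All implied constants are absolute. The *weight* of an event is the vector of its joint probabilities with $H=0$ and $H=1$. Write $P^i(y)$ and $Q(y)$ for the corresponding pairs of likelihoods. The construction gives

$$1-P^1(\circ|h)\le2\alpha N=k,\qquad\sum_{y\in Y}Q(y|h)\le3\beta N,\qquad K\ge2k.$$

**Step 1: O2 alone.** Let $G(w)=\min(w_0,w_1)$. Let $V(w)$ be the optimal infinite-horizon cost of O2 acting alone from weight $w$, and put $\bar V(w)=\sum_{y\in\mathcal Y^2}V(wP^2(y))$. These functions are monotone, positively homogeneous and at most $|w|$. They satisfy the usual equation $V=\min\{G,\ k|w|+\bar V\}$, and stopping when $V=G$ is optimal.

Since $\bar V(w)=(1-\rho)V(w)+\rho\sum_{y\in Y}V(wQ(y))$ and $k=\rho/4$, this equation gives

$$V(w)=\min\Big\{G(w),\ \frac{|w|}4+\sum_{y\in Y}V(wQ(y))\Big\}.\tag{4}$$

In particular, $V(w)=V_0(w)+O(\beta N|w|)$, where

$$V_0(w)=\min\Big\{G(w),\frac{|w|}4\Big\}=\frac{|w|-(w_0-3w_1)^+-(w_1-3w_0)^+}4.$$

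Say that $w$ has *position* $z$ if $w=|w|(\frac12+sz,\frac12-sz)$. For $|z|\le N$ we have $G(w)\ge3|w|/8$. For small $c$, (4) then gives

$$V(w)=k|w|+\bar V(w)\le G(w)-|w|/10.\tag{5}$$

For such $w$ and $v=wQ(y)$, we have $v_1\le3v_0$ and $v_0-3v_1=3\beta s|w|(z-y)$. Substituting $V_0$ into (4) yields

$$V(w)=F(w)-2K|w|\,g(z)+O(\beta^2N^2|w|).\tag{6}$$

Here $F(w)=\frac14\big(|w|+\sum_{y\in Y}|wQ(y)|\big)$ is linear, and

$$g(z)=\sum_{y\in Y}(z-y)^+=\max_{j\in\{0,\dots,2N\}}\big(jz-j^2/4\big)\le z^2.$$

Equality holds when $z\in[0,N]$ and $2z$ is an integer.

Let $w^\circ$, $w^x$ and $w^S$ be the weights of the events $Y^1_1=\circ$, $Y^1_1=x$ and $Y^1_1\in S$. Then $|w^S|=\alpha\mu(S)$, and $w^S$ has position $z_S$. Put $e_x=F(w^x)-2K\alpha\mu_xx^2$. By (6),

$$K(t-1)|w^S|+V(w^S)\ge\sum_{x\in S}e_x+\alpha K\big[(t-1)\mu(S)+D(S)\big]-O(\alpha\beta^2N^2\mu(S)).\tag{7}$$

For runs and for $S=\{0\}$, the two sides agree up to the error term. Since $\mu(X_0)\le N$, the errors over all cells total $O(c\alpha K)$.

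Define $C_0=\bar V(w^\circ)+\sum_{x\in X_0}e_x$. Unfolding (4) to depth $j$ computes $V(w^\circ)$ within $(3\beta N)^j$, using $O(N)^j$ terms. A bounded depth suffices, so $C_0$ is computable to the required accuracy by (5).

**Step 2: lower bound.** Since $wP^1(\circ)\ge(1-k)w$ and $K\ge2k$,

$$V(w)\le k|w|+V(wP^1(\circ)),\qquad V(w)\le K|w|+\bar V(wP^1(\circ)).$$

We also have $V\le G$ and $V\le k|w|+\bar V$. These four inequalities cover a step with O1 alone, a step with both observers, termination, and a step with O2 alone. Iterating them shows that, from a pooled history of weight $w$, the remaining cost is at least $V(w)$. For $T=\infty$, pass to the limit using $V\le|w|$ and almost sure stopping.

In the same way, $G(w)\le k|w|+G(wP^1(\circ))$ shows that the remaining cost is at least $G(w)$ once O2 has stopped.

Fix any policies. By the first bound, the event $Y^1_1=\circ$ contributes at least $\bar V(w^\circ)$.

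For $x\in X_0$, consider the sample path on which $Y^1_1=x$ and every other observation is null. Let $t_x$ be the value of $\tau^{min}$ on this path, and let $\bar t=1+\lceil1/K\rceil$. Under either hypothesis, the other observations are all null through time $\bar t$ with probability at least $1-\xi$, where $\xi=2\rho\bar t=O(cK/N)$.

Call $x$ *lost* if $t_x\ge\bar t$ or if O2 stops at $t_x$. In the first case the operating cost is at least one. In the second case the bound $G$ applies. Either way, a lost $x$ contributes at least $(1-\xi)G(w^x)$.

If $x$ is not lost, O1 alone stops at $t_x$, with some bit $u$. Put $x$ in the cell $S_{t_x,u}$. On the event that $Y^1_1\in S=S_{t,u}$ and all other observations through time $t$ are null, O2 has a single history. Hence this cell contributes at least

$$(1-\xi)\big[K(t-1)|w^S|+V(w^S)\big].$$

Dropping all the factors $1-\xi$ changes the total by $O(\xi\alpha N)=O(c\alpha K)$. By (5) and (6), a lost $x$ contributes at least $e_x+\alpha/10$ up to errors already counted, and $\alpha/10\ge\alpha K(\Theta+1)$. If nothing is lost, the cells partition $X_0$. For a negative instance, (7) and Lemma 2 therefore give, in either case,

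$$\mathcal J\ge C_0+\alpha K(\Theta+\tfrac12)-O(c\alpha K).$$

**Step 3: upper bound.** Let the instance be positive, and first take $T=\infty$. Use the partition of Lemma 2. O1 sends the label of the cell containing $Y^1_1$, and sends $(1,0)$ if $Y^1_1=\circ$.

At time 1, O2 follows its optimal solo rule for the weight $w^*=w^\circ+w^{\{0\}}$. It continues with this rule if it hears $(1,0)$. Otherwise, if it is still active, it waits for O1's label. It then runs the optimal solo rule for that cell's weight $w^S$ on fresh observations.

The position of $w^*$ lies in $[-1,1]$. By (5), O2 can stop at time 1 only on a non-null symbol, which has probability $\rho$. If it does, let O1 stop at the next step if it is still active. The cost in that case is at most 2. Thus a cell $S\subseteq X$ with label $(t,u)$ contributes at most

$$K(t-1)|w^S|+V(w^S)+2\rho|w^S|.$$

The event $Y^1_1\in\{\circ,0\}$ contributes $\bar V(w^*)$. With $\lambda=\alpha\mu_0/(1-k)$, we have $w^{\{0\}}\le\lambda w^\circ\le w^{\{0\}}/(1-k)$. Monotonicity, homogeneity and (5) give

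$$\bar V(w^*)\le\bar V(w^\circ)+\bar V(\lambda w^\circ)\le\bar V(w^\circ)+V(w^{\{0\}})+O(k\alpha N).$$

By the equality case of (7), the total cost is at most $C_0+\alpha K\Theta+O(c\alpha K)$.

A solo rule stops when $H$ is revealed, which happens with probability at least $\rho/2$ at each step. Hence $\mathbb E\tau^{max}\le m+2+2/\rho$. Forcing a stop at any time

$$T\ge T_1:=\big\lceil(m+2+2/\rho)/(c\alpha K)\big\rceil$$

adds at most $c\alpha K$, by Markov's inequality. Taking $c$ small proves both bounds. ∎

## Appendix IV: Proof of Lemma 4

Given $\pi$ and $\pi'$, take $j_0=j_1=m+2$ and $(j_{L-1},j_L)=(m+1,m+2)$. For $1\le i\le m$, take $(j_{2i},j_{2i+1})=(\pi(i),\pi'(i)+1)$. This is a schedule of the required form.

Conversely, consider any schedule. The constraints with odd $l$ involve disjoint pairs that cover all $2m+4$ entries, and their targets sum to $m^2+6m+7$. This is also the largest possible sum of the entries. It is attained only by three copies of $m+2$, two copies of each of $2,\dots,m+1$, and one copy of 1. So the entries are exactly these numbers, and the odd constraints are equalities.

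The first and last pairs use all three copies of $m+2$ and one copy of $m+1$. View the $m$ middle pairs as edges of a multigraph on $\{1,\dots,m+1\}$. Vertices 1 and $m+1$ have degree one, and all others have degree two. The graph therefore consists of a path from 1 to $m+1$ and of cycles, possibly loops.

Orient the path toward $m+1$ and orient each cycle consistently. The tails are $1,\dots,m$ and the heads are $2,\dots,m+1$. Let $\pi(i)$ be the tail of edge $i$ and $\pi'(i)+1$ its head. Then $\pi(i)+\pi'(i)=v_i$. ∎

## Appendix V: Proof of Lemma 5

Give a label at time $t\le T-1$ the *index* $t-T_0$. A bit sent by O1 at time $T$ cannot affect the final decision. We therefore count silence through time $T-1$ as a single additional label, with time $T-1$ and index $m+2$. There are then three labels of index $m+2$ and at most two of every other index.

Put $s_l(j)=\kappa(j-c_l/2+1/4)$. Then $s_l(j)\le R$ for $j\le m+2$, and $s_l(j)\ge-R$ for $j\ge1$. Moreover,

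$$s_l(j)+s_l(j')\ \begin{cases}\ge\kappa/2&\text{if }j+j'\ge c_l,\\ \le-\kappa/2&\text{otherwise.}\end{cases}\tag{8}$$

Consider a length-$T$ sequence of O2 with no revealing symbol.

- If all its symbols are 0, its exponent under $H=0$ is at least $E$.
- If it has $r\ge2$ nonzero symbols, its exponent under $H=1$ is at least $E+2\kappa T(r-1)-r\kappa T\ge E$.
- If its only nonzero symbol is $l$, its exponents are $E-d_l-z_l$ and $E-d_l+z_l$.

Pair a sequence of the last kind with a non-revealing sequence of O1 of length $t=T_0+j$ and sum $S_t$. The joint exponents under $H=0$ and $H=1$ are

$$E+s_l(j)+S_t-z_l\qquad\text{and}\qquad E+s_l(j)-S_t+z_l.$$

Call a decision *safe* for this pair if the joint exponent is at least $E$ under the hypothesis for which the decision is wrong. Then

$$\text{1 is safe}\iff S_t\ge z_l-s_l(j),\qquad\text{0 is safe}\iff S_t\le z_l+s_l(j).\tag{9}$$

**A schedule gives good policies.** Take the schedule of Lemma 4. Assign distinct labels of indices $j_0,\dots,j_L$ to *zones* $0,\dots,L$. Let $x_l=z_l-s_l(j_l)$ for $1\le l\le L$, and let $x_0=-\infty$ and $x_{L+1}=\infty$. These numbers increase with $l$.

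At time $T_0$, O1 selects the zone $l$ with $x_l\le S_{T_0}<x_{l+1}$, and later uses that zone's label. If it sees a revealing symbol by the time of that label, it switches to zone 0 when $H=0$ and to zone $L$ when $H=1$. Both of these zones have time $T-1$, so the switch is feasible.

O2 waits until $T$. If it has seen a revealing symbol, it decides correctly. Otherwise, it decides 1 if all its symbols are 0, and it decides 0 if at least two are nonzero. If its only nonzero symbol is $l'$, it decides 1 exactly when O1's zone $l$ satisfies $l\ge l'$.

In this last case, the decision is correct if O1 has switched on a revealing symbol. If not, then at the label's time $t$ we have $x_l\le S_t<x_{l+1}+m+2$. We check (9) for each $l'$.

- For $l'=l$, it is the inequality $S_t\ge x_l$.
- For $l'=l+1$, it follows from (8), because $\kappa/2\ge m+2$.
- For all other $l'$, it follows from the spacing $4R$ of the $z_l$ and the bound $|s_{l'}(j_l)|\le R$.

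Under each hypothesis, the error event is thus covered by at most $2^T(L+1)^T$ events of probability at most $\eta^E$. The operating cost is at most $\eta^E$. This proves the first bound.

**Good policies give a schedule.** Suppose $\mathcal J<\eta^{E-1}/2$. Exponents are integers, so every sequence of observations that forces an error has exponent at least $E$ under the hypothesis for which it is an error.

For integers $0\le x\le Z$ and $1\le l\le L$, consider the following sample path. O1 sees $x$ ones followed by zeros. O2 sees $l$ followed by zeros.

O2 cannot stop before $T$ on this path. If it did, the final decision would be determined by $T$ observations of O1 and $T-1$ observations of O2. Under both hypotheses, these observations have joint exponent at most

$$(\kappa+1)T+E+Z-(A-2\kappa)<E,$$

and the decision is wrong under one of the hypotheses.

O1 therefore hears only blanks and uses a label $a(x)$ that does not depend on $l$. Let $j(x)$ be its index and $t=T_0+j(x)$ its time. O2's final decision is a function $\hat h(a(x),l)$, and it must be safe.

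If $t<Z$, then $s_1(j(x))<-Z$. Since $0\le S_t\le Z$, neither decision would be safe for $l=1$. Hence $t\ge Z$ and $S_t=x$.

By (9), $\hat h(a(x),l)=0$ for $x<z_l-R$, and $\hat h(a(x),l)=1$ for $x>z_l+R$. So, for each $l$, there is an $x\in[z_l-R-1,\,z_l+R]$ with $\hat h(a(x),l)=0$ and $\hat h(a(x+1),l)=1$. Subtracting the two safety conditions gives

$$s_l(j(x))+s_l(j(x+1))\ge-1.$$

By (8), $j(x)+j(x+1)\ge c_l$.

Say that a label $a$ belongs to zone $l$ if $\hat h(a,l')=1$ exactly for $l'\le l$. A label belongs to at most one zone. The points $x$ and $x+1$ just found are more than $R$ away from every $z_{l'}$ with $l'\ne l$. Hence $a(x)$ belongs to zone $l-1$ and $a(x+1)$ belongs to zone $l$.

Let $j_l$ be the largest index of a label in zone $l$. These indices come from distinct labels and satisfy $j_{l-1}+j_l\ge c_l$. They form a schedule. ∎

## Appendix VI: Proof of Lemma 6

Start from policies of cost at most $\mathcal J^*+\delta$.

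**Step 1: truncation.** Let $T'=\min\{T,\,1+\lceil1/(\epsilon K)\rceil\}$ and $W=\lceil1/(\epsilon k)\rceil$. If neither observer has stopped before $T'$, make both stop at $T'$. Make a lone observer stop at most $W$ steps after the first message.

On any path that this changes, an operating cost of at least $1/\epsilon$ has already been paid, and the terminal cost is at most one. So the cost grows by a factor of at most $1+\epsilon$. We call the resulting policies the *old* ones.

**Step 2: blocks.** Split $\{1,\dots,T'-1\}$ greedily into maximal intervals $[s,e]$ with

$$K(e-s)\le\epsilon K(s-1)+\delta.$$

From one block to the next, $K(s-1)$ grows to more than $(1+\epsilon)K(s-1)+\delta$. It never exceeds $1/\epsilon+1$, so there are $O(M)$ blocks.

The new policies will only postpone each $\sigma^i$ within its block. Paths with $\sigma^1=\sigma^2=T'$ are unaffected. On any other path, the old and new first messages lie in the same block $[s,e]$. The new operating cost through time $e$ is at most

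$$K(e-1)\le(1+\epsilon)K(\tau^{min}-1)+\delta,\tag{10}$$

where $\tau^{min}$ is the old stopping time. It remains to compare the new *residual cost* $k(\tau^{max}-e)^++J$ with the old quantity $k(\tau^{max}-\tau^{min})+J$. Fix a block $[s,e]$.

**Step 3: a small family of responses.** Consider a label $(t,u)$ of O$i$ in this block. Write $q_h=q^i_h(t,u)$ and $\mu=\max_hq_h$. Give the label the vector $w=([q_0/\mu],[q_1/\mu])$, or $w=([1],[1])$ if $\mu=0$. One coordinate equals $[1]$, so there are $O(M)$ possible vectors. By (3),

$$q_h\le\mu w_h\le(1+\epsilon)q_h+\delta\mu.$$

For the other observer O$j$, a *plan* is a stopping time $\tau\in[e+1,\min\{T,e+W\}]$ together with a decision $d$, both based on its own observations. Put $C_h=p_h\big(k(\tau-e)+J(d,h)\big)$.

For each $w$, backward induction gives a plan that minimizes $\sum_hw_h\mathbb E_h[\mathbb 1_FC_h]$ simultaneously for all events $F$ determined by $Y^j_{1:e}$. This plan is defined on every sample path. Write $C^w_h$ for its value of $C_h$, and set

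$$R^j_h(w,t)=\mathbb E_h\big[\mathbb 1_{\{\sigma^j>t\}}C^w_h\big],\qquad s-1\le t\le e.$$

These numbers lie in $[0,B]$ and are nonincreasing in $t$.

Let $(\tau,d)$ be the old response to $(t,u)$, and put

$$\hat r_h=p_h\mathbb E_h\big[\mathbb 1_{\{\sigma^j>t\}}\big(k(\tau-t)+J(d,h)\big)\big].$$

Delaying this response to $\max\{\tau,e+1\}$ gives a plan on $\{\sigma^j>t\}$, and $\max\{\tau,e+1\}-e\le\tau-t$. Optimality of the plan for $w$ now gives

$$\sum_hq_hR^j_h(w,t)\le\mu\sum_hw_h\hat r_h\le(1+\epsilon)\sum_hq_h\hat r_h+\delta\mu B.\tag{11}$$

In the new policies, each label is answered by the plan for its vector $w$.

**Step 4: merging times.** Let $v(t)$ be the vector of all numbers $[R^j_h(w,t)]$, over $j$, $h$ and $w$. It has $O(M)$ nonincreasing coordinates, each with $O(M)$ possible values. Hence it changes $O(M^2)$ times within the block. Put

$$\alpha_h(t)=\mathbb P_h(\sigma^1=t),\qquad\beta_h(t)=p_h\sum_uJ(u,h)\,q^2_h(t,u).$$

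The *type* of a time $t\in[s,e]$ consists of:

- the pair $(v(t-1),v(t))$;
- the numbers $[\alpha_0(t)]$ and $[\alpha_1(t)]$;
- the vectors $w$ of the four labels at time $t$, two for each observer.

There are $O(M^2\cdot M^2\cdot M^4)=O(M^8)$ types.

For each type that occurs at least three times, let $t_1<t_2<t_3$ be its last three occurrences. Change the stopping times of this type as follows, keeping the bits:

- O1 postpones every time $t\le t_2$ to $t_2$.
- O2 postpones every time $t\le t_1$ to $t_1$, and postpones $t_2$ to $t_3$.

Call the new times $\tilde\sigma^i$. Labels that are merged have the same vector $w$, so the responses remain well defined.

*Ties.* The old residual cost of ties at time $t$ is $\sum_h\alpha_h(t)\beta_h(t)$. Within a merged type, new ties occur only at $t_3$. They cost $\sum_h\alpha_h(t_3)\big(\beta_h(t_2)+\beta_h(t_3)\big)$. Since $t_2$ and $t_3$ have the same type, $\alpha_h(t_3)\le(1+\epsilon)\alpha_h(t_2)+\delta$. Also $\sum_{t,h}\beta_h(t)\le1$. Over all blocks, the new residual cost of ties is therefore at most $1+\epsilon$ times the old one, plus $\delta$.

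*Other first messages.* Suppose O$i$'s old label $(t,u)$ is now sent at time $t'\ge t$. Then $v(t')=v(t)$. Let $t_0$ be the least time in $[s-1,e]$ with $v(t_0)=v(t')$. We claim that

$$\tilde\sigma^j>t'\ \Longrightarrow\ \sigma^j>t_0.$$

If not, then $\sigma^j\le t_0\le t'<\tilde\sigma^j$. So $\sigma^j$ was postponed within this block to a time of the same type. Monotonicity of $v$ gives

$$v(\sigma^j-1)=v(\tilde\sigma^j-1)\le v(t')\le v(\sigma^j-1).$$

Thus $v(\sigma^j-1)=v(t')$ with $s-1\le\sigma^j-1<t_0$, contradicting the choice of $t_0$.

Consider the paths on which O$i$ has old label $(t,u)$ and now stops strictly first. By the claim and conditional independence, their residual cost is at most

$$\sum_hq_hR^j_h(w,t_0)\le(1+\epsilon)\sum_hq_hR^j_h(w,t)+\delta(q_0+q_1).$$

The sum of $q_0+q_1$ over all labels of both observers is 4. Combining this bound with (10), (11) and the bound on ties, the new cost is at most $(1+\epsilon)^2$ times the old cost, plus $O(\delta B)$. With Step 1, this proves item 4.

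**Step 5: fixing the times.** Each block now uses at most $D=O(M^8)$ times, where $D$ depends only on $\epsilon$ and $\delta$. Move the used times, in order, to the last times of the block, and let each label keep its plan. This is another postponement. It preserves the order of messages, the ties, the residual costs and (10).

Let $\mathcal T$ consist of $T'$ and the last $D$ times of each block, or the whole block if it is shorter. Then $|\mathcal T|=O(M^9)$, which proves item 1. Answer any unused label by stopping at the next step.

Both observers stop by $\min\{T,T'+W\}$. The total cost in every case is at most $K(T'-1)+kW+1\le B$. This proves items 2 and 3. ∎
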